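# On the learnability of prototype-based classifiers with local relevances: subexponential time for $n^{1/20}$ prototypes without a margin

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the time needed to learn a classifier with $p$ prototypes in $\mathbb R^n$, each of which carries its own diagonal metric. Given noise-free examples from an arbitrary distribution, we show that error $\varepsilon$ can be reached in time $\exp(O(p^3n^{5/6}\ln(pn/\varepsilon)))$ in the real-number model. No margin is assumed. For fixed $\varepsilon$ this is subexponential for $p\le n^{1/20}$, and a refinement gives $\exp(n^{3/4+o(1)})$ for $p=n^{o(1)}$. The same bounds hold for arbitrary Boolean functions of $p-1$ halfspaces, where the best previous bound was subexponential only for $O(\log n/\log\log n)$ halfspaces. The learner outputs a list of rules rather than a prototype network, and its sample size obeys the same bound as its running time.

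## 1 Introduction

Learning vector quantization (LVQ) represents classes by prototypes and assigns each input to the class of the closest one [12]. Its modern variants minimize a cost function [17] and adapt the metric along with the prototypes [8]. Hammer, Schleif and Villmann [7] gave every prototype its own relevance profile. They proved that any such network generalizes if it fits the data with a large margin, regardless of how it was found.

This leaves the problem of finding a good classifier. Gradient methods can end in poor local optima, and exhaustive search takes time exponential in the dimension $n$. For arbitrary distributions and without a margin, the first improvement is recent. Alman, Patel and Servedio [1] learn any function of $k$ halfspaces in time
$$2^{\sqrt n\,(\log n)^{O(k)}}. \tag{1}$$
A network is a function of $p(p-1)/2$ comparisons between prototypes, so (1) is subexponential only for $p=O(\sqrt{\log n/\log\log n})$.

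We give an algorithm whose exponent is polynomial in $p$ and sublinear in $n$. It raises the number of prototypes, or halfspaces, that can be learned in subexponential time to a power of $n$. The price is a larger exponent of $n$, so (1) remains better for very small $p$.

The algorithm reweights the training set until almost all weight lies in one class. The difficulty is that settling one comparison can unsettle the others. We allow this to happen and withdraw the affected comparison. A potential argument shows that withdrawals cannot go on for long unless some comparison acquires a large margin on the reweighted data. Such a comparison can then be secured by a different operation.

## 2 Prototype-based classification

### 2.1 Local metrics and the learning task

A network consists of prototypes $w^1,\dots,w^p\in\mathbb R^n$, their class labels, and nonnegative relevance vectors $\lambda^1,\dots,\lambda^p$, each summing to one. An input $x$ receives the label of the prototype minimizing
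$$d_j(x)=\sum_{i=1}^n\lambda^j_i\,(x_i-w^j_i)^2 ,$$
with ties going to the smallest index.

The learner knows $n$ and $p$. It receives independent examples from an unknown distribution, labeled by an unknown network, and may output any classifier. Arithmetic, comparisons, elementary functions and Gaussian draws have unit cost. For an integer $r\ge1$ put
$$\alpha_r=\frac34+\frac1{2^{r+3}-4},\qquad\text{so that }\alpha_1=\frac56 .$$

**Theorem 1.** *Let $p\ge2$, $r\ge1$ and $0<\varepsilon<1/2$. There is a randomized algorithm which, for every distribution and every network with $p$ prototypes, returns a classifier of error at most $\varepsilon$ with probability at least $9/10$. Its sample size and expected running time are at most*
$$\exp\!\Big(O\big(r^2\,p^{\,r+2}\,n^{\alpha_r}\ln(pn/\varepsilon)\big)\Big), \tag{2}$$
*with an absolute implied constant.*

For fixed $\varepsilon$, the choice $r=1$ and $p\le n^{1/20}$ gives $\exp(O(n^{59/60}\ln n))$. If $p=n^{o(1)}$, letting $r$ grow slowly gives $\exp(n^{3/4+o(1)})$.

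We prove a more general statement.

**Theorem 2.** *The conclusion of Theorem 1 holds in each of the following cases.*

*(a) The distribution is supported on the union of $p$ pairwise disjoint convex subsets of $\mathbb R^n$, and the label is constant on each of them.*

*(b) The label is an arbitrary Boolean function of $p-1$ halfspaces of $\mathbb R^n$.*

Receptive fields of local metrics need not be convex. However, as used in [7], each $d_j$ is an affine function of $(x_1,\dots,x_n,x_1^2,\dots,x_n^2)$. In these $2n$ coordinates the regions won by the prototypes are disjoint and convex. Thus Theorem 2(a) implies Theorem 1. It also covers networks with one shared full matrix and linear decision trees with $p$ leaves.

### 2.2 Known algorithms

Functions of several halfspaces can be learned faster under additional assumptions, such as a uniform distribution or bounded weights [9]. Intersections of halfspaces can be learned faster given a margin [10, 13]. Without such assumptions, polynomial threshold representations do not help: an intersection of two halfspaces can require degree $\Omega(n)$ [18].

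We take from [1] the idea of combining a Forster transform [5] with a Gaussian direction that happens to correlate with the target. Rothvoss [16] used related Gaussian arguments to find nearly monochromatic submatrices. Our treatment of exponential reweighting as a posterior distribution is borrowed from stochastic localization [4]. The new ingredients are the withdrawal of comparisons, the potential that controls it, and the hierarchy of cuts in Section 3.3.

### 2.3 Classification by few comparisons

Append a coordinate equal to $1$, so that the training inputs form a multiset $X$ of $m$ nonzero vectors in $\mathbb R^N$, where $N=n+1$. Both cases of Theorem 2 have the following structure.

There is a collection of linear forms, none of which vanishes at a point of $X$. There is also a family of sets of these forms, called *records*, with two properties.

* **(R1)** The empty set is a record, subsets of records are records, and every record has at most $p-1$ elements.
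* **(R2)** For every record $I$, either the label is constant on $\{x\in X: f(x)>0\text{ for all }f\in I\}$, or there is a form $f$ with $f,-f\notin I$ such that $I\cup\{f\}$ and $I\cup\{-f\}$ are records.

In the first case of (R2) we call $I$ *conclusive*. Forms with different indices are regarded as different elements.

In case (b), shift the halfspaces slightly so that no sample point lies on a boundary and none changes its side. Records contain at most one of the two orientations of each halfspace.

In case (a), the sample points of different convex sets have disjoint convex hulls. Hence there are forms $f_{ij}=-f_{ji}$ that are positive on the sample points of set $i$ and negative on those of set $j$. After a small perturbation they vanish nowhere on $X$. The inequality $f_{ij}(x)>0$ *excludes* set $j$. A record consists of at most $p-1$ forms that exclude distinct sets. If two sets $i,j$ are not yet excluded, either $f_{ij}$ or $f_{ji}$ may be added. Otherwise only one set remains and the record is conclusive.

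Both properties pass to subsets of $X$. Records are used only in the analysis; the learner does not know them.

## 3 Learning by reweighting

The main task is to find a reasonably large subset of $X$ on which all but a fraction $2\delta$ of the labels agree, where $0<\delta<1/2$. Set
$$\beta=\frac{\delta}{16Np^{r+2}},\qquad \ell=\ln\frac1\beta,\qquad P=8\ell\sqrt N,\qquad K=N^{\alpha_r-1/2},$$
$$\eta_j=K^{2^{j-r-1}-1}\quad(1\le j\le r+1),\qquad S_j=2p^{j+1}P\eta_{j+1}\quad(1\le j\le r),$$
$$L=\lfloor 9p^{r+1}K\rfloor,\qquad D=320\,r\,p^{r+2}N^{\alpha_r}\ell .$$
Since $K^{2-2^{-r}}=\sqrt N$, we have
$$\eta_1=K/\sqrt N,\qquad \eta_{j+1}=K\eta_j^2,\qquad \eta_1\le\dots\le\eta_{r+1}=1. \tag{3}$$

For a probability distribution $\nu$ on $X$, write $\nu(h)$ for the expectation of a function $h$. The quantity $\chi(\nu)=m\sum_x\nu(x)^2$ measures how concentrated $\nu$ is.

### 3.1 Frames

We use the following result of Diakonikolas, Tzamos and Kane [3]. Given a finite multiset $Y$ of nonzero vectors in $\mathbb R^N$, a randomized algorithm finds, with polynomially many arithmetic operations, a subspace $V$ of dimension $d\ge1$ and an invertible linear map $A:V\to\mathbb R^d$ such that:

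* $V$ contains at least a fraction $d/N$ of $Y$;
* for every unit vector $v\in\mathbb R^d$, the average of $\langle v,Az/\|Az\|\rangle^2$ over $z\in Y\cap V$ is at least $1/(2d)$.

These properties can be checked, so we repeat the algorithm until it succeeds.

Regard $\mathbb R^d$ as the span of the first $d$ coordinate vectors of $\mathbb R^{N+1}$. The associated *frame* is the map
$$u(z)=Az/\|Az\|\quad\text{for }z\in V\setminus\{0\},\qquad u(z)=e_{N+1}\quad\text{otherwise}.$$
A *score* for a form $f$ is a function $\varphi=\langle v,u(\cdot)\rangle$, with $v$ a unit vector, such that $\varphi(x)>0$ implies $f(x)>0$ on $X$. Scores take values in $[-1,1]$.

**Lemma 1.** *From $\nu$ one can compute, in expected time polynomial in $m$ and $N$, a frame with the following property. For every form $f$ that vanishes nowhere on $X$, one of $f,-f$ has a score $\varphi$ in this frame with*
$$\nu\Big\{\varphi\ge\frac1{2\sqrt N}\Big\}\ge\frac1{16N}.$$

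*Proof.* Let $Y$ contain $\lfloor2m\nu(x)\rfloor$ copies of each $x$. Then $m\le|Y|\le2m$, and the frequency in $Y$ of any subset of $X$ is at most twice its $\nu$-measure. Compute $V$ and $A$ for $Y$.

On $V$ we have $f(z)=\langle b,Az\rangle$, with $b\ne0$ because $V$ meets $X$. Put $\varphi=\langle b/\|b\|,u(\cdot)\rangle$. This function vanishes outside $V$, so $\pm\varphi$ is a score for $\pm f$.

The average of $\varphi^2$ on $Y\cap V$ is at least $1/(2d)$, and $\varphi^2\le1$. Hence $\varphi^2\ge1/(4d)$ on a fraction at least $1/(4d)$ of $Y\cap V$, which is a fraction at least $1/(4N)$ of $Y$. Choosing a sign and returning to $\nu$ each lose a factor of at most two. ∎

### 3.2 Tilts and cuts

A *move* uses a frame $u$ and a vector $g\in\mathbb R^{N+1}$. It replaces $\nu$ by
$$\nu'(x)=\frac{\nu(x)F_g(x)}{\nu(F_g)},$$
where the factor $F_g$ is of one of the following types.

* A *tilt* has $F_g(x)=\exp\big(\sqrt P\,\langle g,u(x)\rangle-P/2\big)$. We assign it the *price* $8P$.
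* A *cut of level* $j\in\{1,\dots,r\}$ has $F_g(x)=1$ if $\langle g,u(x)\rangle\ge\sqrt{2S_j}$, and $F_g(x)=e^{-S_j}$ otherwise. Its price is $4S_j/\eta_j^2$.

The learner performs the following random experiment, which does not use the labels.

**Blind run.** Start from the uniform distribution on $X$. At each step choose uniformly among the following options: stop, or make a move of one of the $r+1$ types, using either an earlier frame or a new frame computed from the current $\nu$. Draw $g$ from the standard Gaussian distribution. Stop after at most $L$ moves.

To show that a blind run sometimes succeeds, we compare it with a run in which $g$ is drawn with knowledge of the target. Let $G_c$ be the Gaussian distribution with mean $c$ and identity covariance. For a chosen $c$ define
$$\psi(x)=\mathbb E_{g\sim G_c}F_g(x),\qquad Z=\nu(\psi).$$
In a *guided move*, $g$ has density $\nu(F_g)/Z$ with respect to $G_c$. This density cancels the normalization in $\nu'$, so for every function $h$ on $X$,
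$$\mathbb E\,\nu'(h)=\frac{\nu(\psi h)}{Z}. \tag{4}$$

Given a score $\varphi=\langle v,u(\cdot)\rangle$, we use three guided moves.

* To *insert* $\varphi$, tilt with $c=\sqrt P\,v$. Then $\psi=e^{P\varphi}$.
* To *withdraw* $\varphi$, tilt with $c=-\sqrt P\,v$. Then $\psi=e^{-P\varphi}$.
* To *secure* $\varphi$ at level $j$, cut with $c=\sqrt{2S_j}\,v/\eta_j$.

In the last case $\langle g,u(x)\rangle$ has mean $\sqrt{2S_j}\,\varphi(x)/\eta_j$ and variance one under $G_c$. Therefore
$$\psi\le1\ \text{ everywhere},\qquad \psi\ge\tfrac12\ \text{ on }\{\varphi>\eta_j\},\qquad \psi\le2e^{-S_j}\ \text{ on }\{\varphi\le0\}. \tag{5}$$

**Lemma 2.** *Consider one of these guided moves, with price $\pi$. Let $q$ be the density of $g$ with respect to $G_0$. Then*
$$\mathbb E_{G_0}q^2\le e^{\pi}\qquad\text{and}\qquad \mathbb E\,\chi(\nu')\le e^{\pi}\chi(\nu).$$

*Proof.* We use the identity $\mathbb E_{G_0}(dG_a/dG_0)^2=e^{\|a\|^2}$.

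For a tilt, completing the square shows that the law of $g$ is a mixture of the distributions $G_{c+\sqrt P u(x)}$. Their means have norm at most $2\sqrt P$. Convexity gives $\mathbb E_{G_0}q^2\le e^{4P}$.

Next let $\bar u=\sum_x\nu(x)u(x)$. Jensen's inequality gives $\nu(F_g)\ge\exp(\sqrt P\langle g,\bar u\rangle-P/2)$. Since $\|2u(x)-\bar u\|\le3$,
$$\mathbb E_{G_c}\frac{F_g(x)^2}{\nu(F_g)}\le\mathbb E_{G_c}\exp\big(\sqrt P\langle g,2u(x)-\bar u\rangle-P/2\big)\le e^{7P}.$$
As $Z\ge e^{-P}$, we obtain
$$\mathbb E\,\chi(\nu')=\frac mZ\sum_x\nu(x)^2\,\mathbb E_{G_c}\frac{F_g(x)^2}{\nu(F_g)}\le e^{8P}\chi(\nu).$$

For a cut, $e^{-S_j}\le F_g\le1$. Hence $\nu'\le e^{S_j}\nu$ and $\chi(\nu')\le e^{2S_j}\chi(\nu)$. Also $\nu(F_g)/Z\le e^{S_j}$, which gives $\mathbb E_{G_0}q^2\le e^{2S_j+\|c\|^2}\le e^{4S_j/\eta_j^2}$. ∎

### 3.3 The guided run

The guided run starts from the uniform distribution and maintains a record $I$, initially empty. Each form in $I$ comes with a score. It is either *active* or *secured* at one of the levels $1,\dots,r$.

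For $1\le j\le r+1$, let $T_j$ consist of the scores that were inserted after the most recent cut of level at least $j$ and have not been withdrawn. If there has been no such cut, we count from the start. In particular, $T_1$ consists of the active scores.

At each step the first applicable rule is executed. Remaining choices are resolved in any fixed way.

1. If $\nu\{\varphi>\eta_j\}\ge\beta$ for some $j\le r$ and $\varphi\in T_j$, secure $\varphi$ at level $j$. Delete from $I$ all active forms and all secured forms of level below $j$. Then add the form of $\varphi$, secured at level $j$. These deletions involve no further moves.
2. If $\nu\{\varphi\le0\}\ge\beta$ for an active score $\varphi$, withdraw it and delete its form from $I$.
3. If $I$ is conclusive, stop.
4. Take $f$ from (R2) and compute a new frame. Insert the score given by Lemma 1, and add the corresponding form $f$ or $-f$ to $I$ as an active form.

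**Counting cuts.** Consider rule 1. The secured forms of level at least $j$ have not changed since $\varphi$ was inserted. At that time the form of $\varphi$ was a new addition to a record containing them. Thus $I$ remains a record, and the number of secured forms of level at least $j$ grows by one. This number cannot decrease before a cut of level above $j$.

Consequently, at most $p-1$ cuts of level $j$ occur in any stretch without a higher cut. Induction on $j$, upward for the first statement and downward for the second, gives:

* a stretch without cuts of level above $j$ contains fewer than $p^j$ cuts;
* the whole run contains fewer than $p^{r-j+1}$ cuts of level at least $j$.

The cuts divide the tilts into at most $p^r$ *phases*. Each phase leaves at most $p-1$ scores that are not withdrawn, so
$$|T_j|\le p^j\qquad(1\le j\le r+1). \tag{6}$$
Every withdrawal reverses an insertion from the same phase.

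**Normalizing constants.** By Lemma 1, an insertion has
$$Z\ge\frac{e^{P/(2\sqrt N)}}{16N}\ge\beta^{-3}.$$
A withdrawal has $Z\ge\nu\{\varphi\le0\}\ge\beta$. By (5), a cut has $Z\ge\beta/2\ge\beta^2$. Hence over an initial part of a phase containing $i$ insertions,
$$\prod Z\ \ge\ \beta^{-2i}\ \ge\ 1. \tag{7}$$

**Martingales.** Let $\nu_t$ be the distribution after move $t$, and let $\psi_t,Z_t$ belong to that move. Put
$$\Psi_{s,t}=\prod_{s<i\le t}\psi_i,\qquad Z_{s,t}=\prod_{s<i\le t}Z_i.$$
All $\psi_t$ are strictly positive and are determined before the Gaussian vector of move $t$ is drawn. Let $h\ge0$ be determined before the draw for move $s+1$. By (4),
$$M_t=Z_{s,t}\;\nu_t\big(h/\Psi_{s,t}\big),\qquad t\ge s, \tag{8}$$
is a nonnegative martingale.

We monitor two kinds of these martingales.

* For a phase beginning after move $s$, take $h=1$ and monitor (8) during that phase. Here $M_s=1$.
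* If move $s+1$ secures $\varphi$ at level $j$, take $h=\psi_{s+1}\mathbf 1_{\{\varphi\le0\}}$ and monitor (8) from then on. Here $M_s\le2e^{-S_j}$ by (5).

The run *aborts* immediately if a monitored martingale exceeds $1/\beta$ times its initial value. There are at most $2p^r$ of them. By the maximal inequality for nonnegative martingales, the probability of aborting is at most $2p^r\beta\le1/4$.

**Lemma 3.** *Every guided run makes at most $L$ moves, of total price at most $D$.*

*Proof.* Suppose that a phase began after move $s$, has made $i$ insertions by time $t$, and is about to make another. Withdrawals cancel their insertions in $\Psi_{s,t}$, so
$$\Psi_{s,t}=\exp\Big(P\sum_{\varphi\text{ active}}\varphi\Big).$$
Rule 1 does not apply. Hence all active scores are at most $\eta_1$ on a set of $\nu_t$-measure at least $1-p\beta\ge1/2$. Since the run has not aborted, (7) and (8) give
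$$\frac1\beta\ \ge\ M_t\ \ge\ \frac12\,\beta^{-2i}\,e^{-(p-1)P\eta_1}.$$
As $P\eta_1=8\ell K$, it follows that $i\le4(p-1)K+1$. A phase therefore has at most $4(p-1)K+2$ insertions and at most $8pK$ tilts. The total number of moves is at most $8p^{r+1}K+p^r\le 9p^{r+1}K$.

The tilts have total price at most
$$8p^{r+1}K\cdot8P=512\,p^{r+1}N^{\alpha_r}\ell.$$
By (3), a cut of level $j$ has price $8p^{j+1}PK$. There are fewer than $p^{r-j+1}$ such cuts, so all cuts together have price at most
$$8r\,p^{r+2}PK=64\,r\,p^{r+2}N^{\alpha_r}\ell.$$
The sum is at most $D$. ∎

**Lemma 4.** *If the guided run does not abort, one label has measure at least $1-\delta$ under its final distribution.*

*Proof.* The run stops by rule 3, say at time $t$. Since $I$ is conclusive, it suffices to bound the total measure of the sets $\{\varphi\le0\}$, where $\varphi$ ranges over the scores of the forms in $I$. For an active form this measure is below $\beta$, because rule 2 does not apply.

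Now consider a form in $I$ that was secured at level $j$ by move $s+1$. Write $B=\{\varphi\le0\}$ for its score $\varphi$. No cut of level above $j$ has occurred since. Thus moves $s+1,\dots,t$ include fewer than $p^j$ cuts, and (7) gives
$$Z_{s,t}\ge\beta^{2p^j}.$$

Every score inserted after move $s+1$ and not withdrawn belongs to $T_{j+1}$. Let $E$ be the set on which all scores in $T_{j+1}$ are at most $\eta_{j+1}$. Then
$$\nu_t(X\setminus E)\le p^{j+1}\beta.$$
For $j<r$ this follows from (6), because rule 1 does not apply. For $j=r$ we have $E=X$.

Cuts have $\psi\le1$. Hence on $E$,
$$\Psi_{s+1,t}\le\exp(p^{j+1}P\eta_{j+1})=e^{S_j/2}.$$
The martingale monitored for this cut therefore satisfies
$$\frac{2e^{-S_j}}{\beta}\ \ge\ Z_{s,t}\,\nu_t\big(\mathbf 1_B/\Psi_{s+1,t}\big)\ \ge\ \beta^{2p^j}e^{-S_j/2}\,\nu_t(B\cap E).$$
Since $S_j/2\ge8p^{j+1}\ell$, we conclude that
$$\nu_t(B\cap E)\le2\beta^{\,8p^{j+1}-2p^j-1}\le\beta.$$

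Thus $\nu_t(B)\le(p^{r+1}+1)\beta$. Summing over at most $p-1$ forms gives at most $p^{r+2}\beta\le\delta$. ∎

### 3.4 Removing the guidance

**Proposition 5.** *With probability at least $e^{-2D}/4$, the final distribution of a blind run has a level set $H=\{x:\nu(x)\ge\tau\}$ with $|H|\ge e^{-D}m/16$ on which all but a fraction $2\delta$ of the labels agree.*

*Proof.* In the guided run, Lemma 2 shows that $\chi(\nu_t)$, divided by the exponential of the accumulated price, is a supermartingale. It starts at $1$. By Lemma 3, the final distribution satisfies $\mathbb E\,\chi(\nu)\le e^D$.

Call a run *successful* if at its end $\chi(\nu)\le4e^D$ and one label has measure at least $1-\delta$. Markov's inequality, Lemma 4 and the bound on aborting show that a guided run is successful with probability at least $1/2$.

Treat aborting as stopping, and let $\Lambda$ be the likelihood ratio of guided to blind runs. Frames are generated in the same way in both. A blind run makes each prescribed discrete choice with probability at least
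$$\frac1{(r+1)L+1}\ge e^{-2\ell},$$
and there are at most $L+1$ such choices. For the Gaussian draws we apply the same supermartingale argument, using $\mathbb E_{\rm guided}\,q=\mathbb E_{G_0}q^2\le e^\pi$. This gives
$$\mathbb E_{\rm blind}\Lambda^2=\mathbb E_{\rm guided}\Lambda\le e^{D+2\ell(L+1)}\le e^{2D}.$$
By the Cauchy–Schwarz inequality, a blind run is successful with probability at least $e^{-2D}/4$.

Fix a successful run. Let $W$ be the set of points without the dominant label, and put $H_\tau=\{x:\nu(x)\ge\tau\}$. Then
$$\int_0^\infty|H_\tau|\,d\tau=1,\qquad \int_0^\infty|H_\tau\cap W|\,d\tau\le\delta.$$
Let $H^*$ be the largest level set with fewer than $e^{-D}m/16$ points. The level sets contained in $H^*$ contribute at most
$$\nu(H^*)\le\sqrt{|H^*|\,\chi(\nu)/m}\le\tfrac12$$
to the first integral. Hence some larger level set satisfies $|H_\tau\cap W|\le2\delta|H_\tau|$. ∎

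### 3.5 Generalization ability

We now prove Theorem 2. Put $\delta=\varepsilon/8$ and draw $m$ examples, with $m$ specified below.

**Training.** We build a decision list by greedy covering, as in [15]. Repeat blind runs on the examples not yet covered until a level set as in Proposition 5 is found. This can be checked using the labels.

The product of the factors $F_g$ is defined on all of $\mathbb R^N$, so the level set extends to a subset of $\mathbb R^N$. Append this subset and its majority label to the list, and remove the covered examples. Stop when at most $\varepsilon m/4$ examples remain, and add an arbitrary default label.

The list has at most $R=\lceil16e^D\ln(4/\varepsilon)\rceil$ rules. Its training error is at most $2\delta+\varepsilon/4=\varepsilon/2$. Each rule takes expected time $e^{2D}\operatorname{poly}(m,N,L)$ to find.

**Capacity of a rule.** We use the bound of Goldberg and Jerrum [6]. If membership in a family of sets with $a$ real parameters is given by a fixed Boolean formula in the signs of $s$ polynomials of degree at most $b$, then the family has VC dimension at most $2a\log_2(8ebs)$.

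A rule has $O(LN^2)$ real parameters. They specify the threshold, the vectors $g$, the maps $A$, and matrices whose kernels are the subspaces $V$. A parameter for each move records its type and, for a cut, the value $\sqrt{2S_j}$.

Distinguish the $2^{O(L)}$ cases according to which moves are tilts, which sets $V\setminus\{0\}$ contain the input $z$, and which cuts it passes. After taking logarithms and clearing positive denominators, every remaining test is the sign of a polynomial of degree $O(L)$ in $z$, the parameters, and at most $L$ square roots $\|Az\|$.

The sign of $\sigma+\tau\sqrt\omega$ is determined by the signs of $\sigma$, $\tau$ and $\sigma^2-\tau^2\omega$. Eliminating the square roots one at a time leaves $2^{O(L)}$ polynomials of degree $2^{O(L)}$. Thus the rule regions have VC dimension $O(L^2N^2)$.

**Error of the list.** There are at most $p$ labels. By Sauer's lemma, lists of at most $R$ rules produce at most $\exp(O(RL^2N^2\ln(pm)))$ error patterns on $2m$ examples. The Vapnik–Chervonenkis inequality shows that, with probability at least $9/10$, every such list satisfies
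$$\text{true error}\ \le\ \text{training error}+O\!\left(\sqrt{\frac{RL^2N^2\ln(pm)}{m}}\right).$$

Each of $R$, $L$, $N$, $p$ and $1/\varepsilon$ is at most $e^{O(D)}$. Hence some $m=e^{O(D)}$ makes the last term at most $\varepsilon/2$, and the expected running time is also $e^{O(D)}$. Finally, $\ell=O(r\ln(pn/\varepsilon))$, so
$$D=O\big(r^2p^{r+2}n^{\alpha_r}\ln(pn/\varepsilon)\big).$$
This is the bound (2), and Theorems 1 and 2 follow. ∎

## 4 Discussion

Networks with up to $n^{1/20}$ prototypes can be learned from noise-free data in subexponential time, without any assumption on the distribution or the margin. Local relevance profiles change the exponent in (2) only by a constant factor, because they only double the dimension. Local full matrices would require order $n^2$ coordinates, and our bound would then no longer be subexponential in $n$.

Some restriction on $p$ is necessary under a cryptographic assumption. The following argument is of the type used in [11]. Consider the decision version of learning with errors [14], with polynomial modulus $q$ and errors smaller than $q/5$ in absolute value. Turn a sample $(a,b)$ and a random bit $y$ into the input
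$$x=(a,\;b+y\lfloor q/2\rfloor\bmod q)\in\{0,\dots,q-1\}^{n+1}.$$
For uniform samples, $y$ is independent of $x$. For samples with secret $s$, it is a function of the integer $t=\langle v,x\rangle$, where $v=(-s,1)$. This function is computed by $O(nq^2)$ prototypes at the positions $tv/\|v\|^2$, with uniform relevances. A learner running in time $\exp(n^{1-c})$ for every polynomial $p$ would therefore solve learning with errors within comparable time and sample bounds.

Several questions remain open. We do not know the largest power of $n$ that $p$ may reach, or whether $n^{\alpha_r}$ can be replaced by $\sqrt n$ while keeping the dependence on $p$ polynomial. The algorithm is far from practical, and its analysis says nothing about the convergence of gradient-based LVQ. It would be particularly interesting to obtain a similar guarantee for noisy labels, or for a learner that returns a prototype network with interpretable relevance profiles.
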